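# On the complexity of combining feasibility with descent for nonlinear constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a method can be when each of its steps follows a feasible direction of descent. The answer depends on convexity. For convex objective and constraint functions with Lipschitz gradients, given a strictly feasible point and bounds on the data, we construct such a method which evaluates gradients only at its own iterates. It reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ gradient evaluations, quadratic subproblems and line searches, which is the optimal order for first-order methods. For nonconvex objectives, the order $\varepsilon^{-2}$ of gradient projection cannot be improved. For each small $\varepsilon$ we give a cubic polynomial on a unit ball of dimension at most $1/\varepsilon$, with derivatives bounded by absolute constants, and starting points from which every feasible directions method needs $\Omega(\varepsilon^{-2})$ steps to reach an $\varepsilon$-KKT point, whatever information it uses. On the same problem, $O(\varepsilon^{-3/2})$ steps suffice if the iterates need only be feasible and have decreasing values.

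**Key words.** Nonlinear constrained optimization, Feasible directions method, Acceleration, Worst-case complexity, Lower bound

## 1. Introduction

Since the work of Zoutendijk [1], many methods have been designed to move, at every iteration, along a straight line which stays feasible and along which the objective initially decreases [2,3]. Hu [4] obtains such a direction from one projection matrix, as a convex combination of a descent direction and a direction pointing into the feasible set, and studies its global convergence. Rosen [5] and Panier and Tits [6] leave the straight line, by a restoration step or an arc search. It is natural to ask whether feasible directions of descent are inherently slow, or whether only the known choices are.

For convex problems with nonlinear constraints, the best general bound we know for a feasible directions method is $O(1/\varepsilon)$ [7]. Accelerated methods reach the order $\varepsilon^{-1/2}$, up to logarithms, but they take gradients at points which may be infeasible or worse than earlier ones [8,9,10]. Keeping a record of the best point, as in [11], does not remove these evaluations. The line search method of [12] does remove them, but it is unconstrained.

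For nonconvex problems, feasible directions methods have bounds of order $\varepsilon^{-2}$; see [13] for a recent one. Without constraints, second derivatives give $O(\varepsilon^{-3/2})$ [14], even by line searches along descent directions [15]. The closest lower bounds are of three kinds. Jarre [16] counts the segments of polygonal descent paths for an unconstrained quartic. The bound in [17] covers all pivot rules of the active-set method on a polytope. The recent $\Omega(\varepsilon^{-2})$ bound in [18] includes known polytopes, and works by hiding information from a deterministic first-order method.

In this paper, we settle the order in $\varepsilon$ in both cases. Firstly, for smooth convex problems with a known strictly feasible point, we give a feasible directions method of order $\varepsilon^{-1/2}$ which takes gradients only at its iterates (Theorem 1). It needs no linear independence of the constraint gradients, and it becomes much simpler for linear constraints (Theorem 2). Secondly, we prove that every feasible directions method needs $\Omega(\varepsilon^{-2})$ steps on a suitable cubic over the unit ball (Theorem 3). This bound is geometric, so it holds even if the whole problem is known in advance. Thus higher derivatives improve the nonconvex order when only descent directions are required, or only feasibility, but not when the two are combined.

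The method uses an accelerated proximal scheme with a relative error test [19,20], null steps and aggregation as in bundle methods [21], and the convex combination of [4]. The new part is the way in which gradients are collected without ever raising the objective. The lower bound uses the square summability of the steps for a strongly concave objective, a standard tool for upper bounds [22].

## 2. Description of Algorithm

We consider the problem

$$\min f_0(x)\quad \text{s.t.}\quad f_j(x)\le 0,\ j\in I=\{1,\dots,m\}, \tag{1}$$

and denote

$$h=\max_{j\in I}f_j,\quad X=\{x\in R^n\mid h(x)\le0\},\quad g_j=\nabla f_j,\quad \ell_j(u;v)=f_j(v)+g_j(v)^T(u-v).$$

A *feasible directions method* is any method whose iterates satisfy

$$[x^k,x^{k+1}]\subseteq X,\qquad g_0(x^k)^T(x^{k+1}-x^k)<0,\qquad f_0(x^{k+1})<f_0(x^k). \tag{2}$$

In sections 2 and 3 we make three assumptions.

**$A_1$:** The functions $f_0,\dots,f_m$ are convex on $R^n$, and their gradients are Lipschitz continuous with a known constant $L>0$.

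**$A_2$:** A point $x^1$ and a number $\delta>0$ with $h(x^1)\le-\delta$ are known.

**$A_3$:** Problem (1) has a solution $x^*$, with value $f^*$. A box $B$ of diameter $D>0$ containing $x^1$ and $x^*$, and a positive number $\Delta\ge f_0(x^1)-f^*$, are known.

By $A_1$ and [8, Theorem 2.1.5], for all $u,v$ and $j=0,\dots,m$,

$$\frac1{2L}\|g_j(u)-g_j(v)\|^2\le f_j(u)-\ell_j(u;v)\le\frac L2\|u-v\|^2. \tag{3}$$

After decreasing $\delta$ if necessary, we suppose that $\delta\le LD^2$, and put

$$\chi=LD^2/\delta\ge1,\qquad L_1=L(1+2\Delta/\delta).$$

The algorithm runs in stages $i=1,2,\dots$, with parameters

$$\theta=2^{-i}\chi^{-1/2},\quad s=L\theta^2D^2,\quad M=64L_1(1+\chi^2\theta),\quad E=M\theta^2D^2,\quad \eta=\theta E.$$

Given $\varepsilon\in(0,\Delta]$, the last stage is the first one with $3E\le\varepsilon$. Let $\kappa$ be the value of $\eta$ in that stage, so that $\kappa\le\eta$ in every stage.

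The difficulty is that a gradient taken at a low point forbids all later evaluations at higher points. We therefore let the objective fall appreciably only at points with the margin $h\le-s$. The last such point is called $b$. All other moves stay just below the value $f_0(b)$.

**Algorithm A**

**Step 0:** Set $k=1$, $a=b=z=x^1$ and $H=R^n$. Begin stage 1.

**Step 1:** Compute the solution $w$ of

$$\begin{array}{ll}\min & g_0(x^k)^Tw+\frac{M\theta}2\|w-z\|^2\\ \text{s.t.} & w\in B\cap H,\quad \ell_j(w;a)\le0,\quad \ell_j(w;x^k)\le0,\quad j\in I.\end{array} \tag{4}$$

Replace $H$ by $\{v\mid (g_0(x^k)+M\theta(w-z))^T(v-w)\ge0\}$, and put

$$u=(1-\theta)a+\theta w,\qquad Z=\tfrac{M\theta^2}2\|w-z\|^2,\qquad Q=f_0(x^k)-\ell_0(u;x^k)-\tfrac34Z.$$

If $Q>\eta$, go to step 3.

**Step 2 (null step):** Set $z=w$ and $a=b$. After $\lceil4/\theta\rceil$ null steps in the current stage, begin the next stage, or STOP if this was the last one. Go back to step 1.

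**Step 3 (move):** Put

$$\beta=\tfrac2\delta\max\{h(u)+s,0\},\qquad \hat u=u+\beta(x^1-u). \tag{5}$$

(a) If $f_0(u)\ge f_0(x^k)$, choose $x^{k+1}\in[x^k,u]$, at or beyond a minimizer of $f_0$ on this segment, such that

$$f_0(b)-\kappa<f_0(x^{k+1})<f_0(x^k). \tag{6}$$

(b) If $f_0(u)<f_0(x^k)\le f_0(\hat u)$, choose $x^{k+1}\in[u,\hat u]$ satisfying (6).

(c) Otherwise, set $x^{k+1}=\hat u$ and $b=\hat u$.

**Step 4:** Evaluate the gradients at $x^{k+1}$, set $k=k+1$ and go back to step 1.

In (b) and (c), the direction $x^{k+1}-x^k$ is a convex combination of the descent direction $u-x^k$ and the interior direction $x^1-x^k$. The choices in (a) and (b) are one-dimensional searches in function values. We count each as one operation, and they need not satisfy an Armijo condition. Unlike [4], we solve a quadratic program, which has $2m+1$ linear constraints and bounds.

## 3. Global Convergence of Algorithm

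In this section, we first show that Algorithm A is well defined, and then count its steps. One execution of step 1, with the null step or move that follows, is called a *pass*. In a given pass we write

$$c=f_0(x^k),\quad g=g_0(x^k),\quad \ell=\ell_0(\cdot\,;x^k),\quad y=(1-\theta)a+\theta z,$$

so that $Z=\frac M2\|u-y\|^2\le E/2$. For the analysis, we define $\beta$ and $\hat u$ by (5) in every pass, and put

$$F=f_0(u)+\beta\Delta,\qquad P=\max\{c-F,0\},\qquad r=2\chi\theta^2D.$$

A superscript $+$ refers to the next pass. The parameters satisfy

$$\theta\le\tfrac12,\qquad s\le\delta/4,\qquad L_1(r^2+\theta^3D^2)\le\eta/16. \tag{7}$$

**Lemma 1** Algorithm A is well defined, and its iterates satisfy (2). Gradients are evaluated only at iterates, and function values only at feasible points. In every pass, $x^*\in H$ and

$$h(a),h(b)\le-s,\qquad f_0(b)-\kappa<c\le f_0(b)\le f_0(a), \tag{8}$$

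$$u\in X,\qquad \|\hat u-u\|\le r,\qquad f_0(\hat u)\le F\le\ell(u)+\tfrac{L_1}2\|u-x^k\|^2+L_1\theta^3D^2. \tag{9}$$

**Proof** We argue by induction. All points used lie in $B$, and $a,b$ are iterates. Since $x^*$ is feasible for (4), the point $w$ exists. By the optimality of $w$, the new set $H$ contains the feasible set of (4), and hence $x^*$.

For $v\in\{a,x^k\}$ we have $\ell_j(u;v)\le(1-\theta)f_j(a)$, $j\in I$. So, by (3),

$$h(u)\le-(1-\theta)s+\tfrac L2\|u-v\|^2. \tag{10}$$

Taking $v=a$ and using $\|u-a\|\le\theta D$, we get $h(u)\le0$. Hence $\beta\le2s/\delta=2\chi\theta^2\le\frac12$, and $\|\hat u-u\|\le r$. If $\beta>0$, then $h(u)+\delta\ge\delta/2$, and convexity gives

$$h(\hat u)\le h(u)-\beta(h(u)+\delta)\le h(u)-\beta\delta/2=-s.$$

If $\beta=0$, then $h(\hat u)\le-s$ by (5). Convexity and $f_0(u)\ge f^*$ give $f_0(\hat u)\le F$. The last inequality in (9) follows from (3), and from (10) with $v=x^k$.

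Now consider a move. Since $Q>0$, we have $g^T(u-x^k)<0$. In case (a), $f_0$ therefore first decreases along $[x^k,u]$ and then returns to the value $c$. Any point slightly before this return is admissible, because $f_0(b)-\kappa<c$. In case (b), an admissible point exists by continuity.

Each case preserves (8), as does a null step, since $s$ never increases. Finally, $x^{k+1}\in X$ and $f_0(x^{k+1})<c$, which imply (2) by convexity. $\square$

The next lemma shows that every move improves the model, even if the objective hardly decreases.

**Lemma 2** After a move,

$$Q^+\le\tfrac58Q-\tfrac18Z+P^+. \tag{11}$$

**Proof** A move does not change $a$, $z$ or $\theta$. Put $d=\|u^+-u\|$. Since $w^+$ lies in the set $H$ defined by $w$, we have $(g+M(u-y))^T(u^+-u)\ge0$. Therefore

$$\ell(u^+)+Z^+\ge\ell(u)+Z+\tfrac M2d^2. \tag{12}$$

The triangle inequality also gives $Z^+\le2Z+Md^2$.

*Case (a).* The new iterate is at or beyond a minimizer on $[x^k,u]$, so $\ell^+(u)\ge c^+$. Moreover, $\ell(x^{k+1})\ge\ell(u)$, and (3) yields

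$$\|g^+-g\|^2\le2L\big(c^+-\ell(x^{k+1})\big)\le2L\big(Q+\tfrac34Z\big).$$

Using (12), we obtain

$$\begin{aligned}Q^+&\le (g^+)^T(u-u^+)-\tfrac34Z^+\\ &\le\tfrac14Z^+-Z-\tfrac M2d^2+\|g^+-g\|d\\ &\le-\tfrac12Z-\tfrac M4d^2+\|g^+-g\|d\\ &\le-\tfrac12Z+\tfrac{2L}M\big(Q+\tfrac34Z\big).\end{aligned}$$

Since $2L/M\le1/32$, this implies (11).

*Cases (b) and (c).* Here $\|x^{k+1}-u\|\le r$, so $\|u^+-x^{k+1}\|^2\le2(d^2+r^2)$. By (3),

$$\ell^+(u^+)\ge f_0(u^+)-L(d^2+r^2)\ge\ell(u^+)-L(d^2+r^2).$$

Together with $c^+\le c$ and (12), this gives

$$Q^+\le Q-\tfrac14Z+\tfrac14Z^+-\tfrac M2d^2+L(d^2+r^2).$$

On the other hand, $c^+\le F^++P^+$, and (9) for the next pass gives

$$Q^+\le P^+-\tfrac34Z^++L_1(d^2+r^2+\theta^3D^2).$$

We average these two bounds. By (7) and $M\ge4L_1$,

$$Q^+\le\tfrac12Q-\tfrac18Z+P^++\eta/16.$$

As $Q>\eta$, (11) follows. $\square$

For null steps we use the potential

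$$G=f_0(a)-f^*+\tfrac{M\theta^2}2\|z-x^*\|^2\ge0,$$

which is not changed by moves.

**Lemma 3** (1). Let $G'$ be the value of $G$ after a null step, with the same $\theta$ and $M$. Then

$$G'+\tfrac14Z-Q\le(1-\theta)G+\tfrac32\eta. \tag{13}$$

(2). Let $\bar Z$ be the largest value of $Z$ in the moves since the previous null step (or since the start), with $\bar Z=0$ if there were none. If the next pass belongs to the same stage, then

$$Q^+\le Q+3Z+\eta+f_0(a)-f_0(b)+\tfrac18\bar Z, \tag{14}$$

where $a$ is taken before its update.

**Proof** (1). Since $x^*$ lies in the new set $H$,

$$\theta g^T(w-x^*)\le\tfrac{M\theta^2}2\big(\|z-x^*\|^2-\|w-x^*\|^2\big)-Z.$$

Using $\ell\le f_0$, we get

$$c-Q+\tfrac14Z=\ell(u)+Z\le(1-\theta)f_0(a)+\theta f^*+\tfrac{M\theta^2}2\big(\|z-x^*\|^2-\|w-x^*\|^2\big).$$

Now (13) follows from $f_0(b)<c+\eta$ and $M\theta^3\|z-x^*\|^2\le\eta$.

(2). A null step does not change $c$ or $\ell$. Hence

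$$Q^+-Q=(1-\theta)\big(\ell(a)-\ell(b)\big)+\theta g^T(w-w^+)+\tfrac34(Z-Z^+).$$

Since $w^+\in H$ and the new center is $w$,

$$\theta g^T(w-w^+)\le M\theta^2\|w-z\|\,\|w^+-w\|=2\sqrt{ZZ^+}\le\tfrac43Z+\tfrac34Z^+.$$

This proves (14) when $b=a$.

Otherwise, $b$ was produced by one of the moves which define $\bar Z$. These moves share the same point $y$, and their points $u,\hat u$ lie in the ball with center $y$ and radius $\rho=\sqrt{2\bar Z/M}+r$. So $b$ lies in this ball, and by convexity so does every later iterate up to $x^k$. By (3) and (7),

$$\ell(a)-\ell(b)\le f_0(a)-f_0(b)+2L\rho^2\le f_0(a)-f_0(b)+\tfrac18\bar Z+\tfrac14\eta.$$

The right side is nonnegative, and (14) follows. $\square$

**Theorem 1** Under $A_1$–$A_3$, let $0<\varepsilon\le\Delta$. Algorithm A is a feasible directions method which evaluates gradients only at its iterates. It stops at a point with $f_0(x^k)-f^*\le\varepsilon$ after at most

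$$C\left[\Big(\frac{L_1D^2}{\varepsilon}\Big)^{1/2}+\Big(\frac{\chi^2L_1D^2}{\varepsilon}\Big)^{1/3}\right] \tag{15}$$

passes, where $C$ is an absolute constant.

**Proof** *Accuracy.* We show that every stage begins with $f_0(a)-f^*\le24E$. This holds in stage 1, where $E\ge32\Delta$.

Suppose that it holds for the current stage, so that initially $G\le24.5E$. By (13) and $Q\le\eta$, every null step gives

$$G'+\tfrac14Z\le(1-\theta)G+\tfrac52\theta E. \tag{16}$$

Thus $G\le24.5E$ throughout the stage, and at its end

$$G\le(24.5e^{-4}+2.5)E<3E.$$

From one stage to the next, $E$ decreases by a factor of at most 8. This proves the claim. By (8), the last stage ends with $f_0(x^k)-f^*\le3E\le\varepsilon$.

*Bounds within a stage.* There are at most $\lceil4/\theta\rceil$ null steps. From (16), and by telescoping,

$$\sum_{\rm null}\eta\le5E,\qquad \sum_{\rm null}Z\le148E,\qquad \sum_{\rm null}\big(f_0(a)-f_0(b)\big)\le24E. \tag{17}$$

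If $P>0$ in a move, then case (c) occurs and $P\le c-c^+$. In a null step, $F\ge\ell(u)$ gives $P\le\eta+Z$. Consequently

$$\sum P\le24E+5E+148E=177E. \tag{18}$$

In addition, every pass has $P\le c-f^*\le24E$ and $Q\ge-26E$. The second bound is clear for moves, and follows from (13) for null steps.

*The number of moves.* By (3) and $u\in X$, the first pass of the stage has

$$Q\le c-f^*+\tfrac12LD^2\le(24+\theta^{-2})E.$$

While $Q>96E$, the pass is a move, and (11) gives $Q^+\le\frac78Q$. So a pass with $Q\le96E$ is reached after $O(\log(1/\theta))$ moves.

From that pass up to any later pass of the stage, we add (14) for the null steps and

$$Q^+-Q\le-\tfrac38\eta-\tfrac18Z+P^+$$

for the moves. Each term $\frac18\bar Z$ is cancelled by the term $-\frac18Z$ of a different move, except possibly the first one, which is at most $E$. If $N$ moves are included, then (17) and (18) give

$$\tfrac38\eta N\le(96+26+177+444+5+24+1)E=773E.$$

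Since $\eta=\theta E$, the stage ends after $O(1/\theta)$ passes.

*The total.* As $\theta$ is halved between stages, the total is $O(1/\theta)$ for the last value of $\theta$. The last stage is not the first, because $\varepsilon\le\Delta$. It therefore satisfies

$$\varepsilon<24E=1536\,L_1D^2(\theta^2+\chi^2\theta^3),$$

which gives (15). $\square$

For $\varepsilon\le L_1D^2/\chi^4$, the first term of (15) dominates. Its order $\varepsilon^{-1/2}$ is optimal for first-order methods in high dimension, even without constraints [8].

## 4. Linear Constraints

Now let $X$ be a nonempty polyhedron. Suppose that $f_0$ satisfies $A_1$ and has a minimizer $x^*$ on $X$. No margin is needed in this case, and an exact line search suffices. The following algorithm is a constrained form of the method in [12]. We write $\Pi$ for the projection onto $X$.

**Algorithm B**

**Step 0:** Choose $x^1=z^1\in X$ and set $k=1$.

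**Step 1:** With $\theta_k=2/(k+1)$, compute

$$z^{k+1}=\Pi\big(z^k-g_0(x^k)/(L\theta_k)\big),\qquad y^k=x^k+\theta_k(z^{k+1}-z^k).$$

If $z^{k+1}=z^k$, STOP.

**Step 2:** Let $x^{k+1}$ minimize $f_0$ on $[y^k,z^{k+1}]$. Set $k=k+1$ and go back to step 1.

**Theorem 2** Under the assumptions of this section, the iterates of Algorithm B satisfy (2) and

$$f_0(x^{k+1})-f^*\le\frac{2L\|x^1-x^*\|^2}{(k+1)^2}.$$

If the algorithm stops, then $x^k$ is a solution.

**Proof** We claim that $x^k=(1-\theta_k)a+\theta_kz^k$ for some $a\in X$. This is true for $k=1$. If it holds for $k$, then $y^k=(1-\theta_k)a+\theta_kz^{k+1}\in X$. Thus $x^{k+1}=(1-t)a+tz^{k+1}$ with $\theta_{k+1}<t\le1$. Replacing $a$ by a suitable point of $[a,z^{k+1}]$ proves the claim for $k+1$.

By step 2, we always have $g_0(x^k)^T(z^k-x^k)\ge0$. If $z^{k+1}=z^k$, then $z^k$ minimizes $g_0(x^k)^Tv$ over $v\in X$. So does $x^k$, which is therefore a solution.

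Otherwise, (3) and the projection inequality give, for all $v\in X$,

$$f_0(x^{k+1})\le f_0(y^k)\le f_0(x^k)+\theta_kg_0(x^k)^T(v-z^k)+\tfrac{L\theta_k^2}2\big(\|v-z^k\|^2-\|v-z^{k+1}\|^2\big).$$

The choice $v=z^k$ proves strict decrease, and hence (2). For $v=x^*$, we use

$$g_0(x^k)^T(x^*-z^k)\le g_0(x^k)^T(x^*-x^k)\le f^*-f_0(x^k).$$

Dividing by $\theta_k^2$ and summing, with $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and $\theta_1=1$, gives the bound. $\square$

## 5. Nonconvex Objectives

In this section we drop the convexity of $f_0$ and keep the single constraint $f_1(x)=\|x\|^2-1\le0$. A point $x\in X$ is an *$\varepsilon$-KKT point* if, for some $\lambda\ge0$,

$$\|g_0(x)+\lambda g_1(x)\|\le\varepsilon,\qquad \lambda|f_1(x)|\le\varepsilon.$$

Let $n\ge10^6$ be odd and put $\omega=2\pi/n$. We identify $R^n$ with the real trigonometric polynomials $x(t)$ of period $n$ and degree at most $(n-1)/2$. The inner product is $\langle x,v\rangle=\int xv\,dt$, where all integrals are over one period. We write $|t|_n$ for the distance from $t$ to the nearest multiple of $n$. The Dirichlet kernel

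$$K(t)=\frac1n\sum_{|\nu|\le(n-1)/2}e^{i\nu\omega t}=\frac{\sin\pi t}{n\sin(\pi t/n)}$$

and its translates $K_\tau=K(\cdot-\tau)$ satisfy

$$\langle x,K_\tau\rangle=x(\tau),\qquad \|K_\tau\|=1,\qquad |K(t)|\le\frac1{2|t|_n},\qquad \int K^3dt=\frac{3n^2+1}{4n^2}>\frac34. \tag{19}$$

The last identity is obtained by counting the triples of frequencies with sum zero. In particular, $\max_t|x(t)|\le\|x\|$. By Parseval's identity, we also have $\|x'\|\le\pi\|x\|$.

Our problem is

$$\min\ f_0(x)=-4\|x\|^2-\int x(t)^3dt+\gamma\int\cos(\omega t)\,x(t)^2dt\quad\text{s.t.}\quad\|x\|^2\le1, \tag{20}$$

with $\gamma=1/250$. The cubic term forces low points to have one peak. The last term pushes this peak slowly along the circle.

Since $|\int xvw\,dt|\le\|x\|\|v\|\|w\|$, the following bounds hold on $X$, independently of $n$:

$$\|g_0\|\le12,\qquad -15\,\mathrm{Id}\preceq\nabla^2f_0\preceq-\mathrm{Id},\qquad \|\nabla^3f_0\|\le6,\qquad f_0\ge-5.004. \tag{21}$$

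Let $x^1$ be any point of $X$ with $\|x^1-K_{n/4}\|\le10^{-4}$; it may be strictly feasible. By (19) and (21),

$$f_0(x^1)\le-4.7448,\qquad f_0(x^1)-\min_Xf_0<\tfrac12. \tag{22}$$

We call $\tau$ a *peak* of $x$ if $x(\tau)\ge0.74$. Thus $n/4$ is a peak of $x^1$.

**Lemma 4** (1). Every $x\in X$ with $f_0(x)\le f_0(x^1)$ has a peak.

(2). If $x,v\in X$ have peaks $\tau,\tau'$ and $\|x-v\|\le0.03$, then $|\tau-\tau'|_n\le10$.

(3). If $x\in X$ has a peak $\tau$ with $|\tau-n/4|_n\le n/21$, then

$$\|g_0(x)+\lambda g_1(x)\|>\frac1{2500n}\quad\text{for every real }\lambda.$$

**Proof** (1). By (20) and (22), $\int x^3dt\ge4.7448-4-\gamma>0.74$. On the other hand, $\int x^3dt\le\|x\|^2\max_tx(t)$.

(2). We have $x(\tau')\ge0.71$. Hence

$$1.45\le\langle x,K_\tau+K_{\tau'}\rangle\le\sqrt{2+2K(\tau-\tau')}.$$

So $K(\tau-\tau')\ge0.05$, and the claim follows from (19).

(3). Translation of $x$ leaves the first two terms of $f_0$ unchanged. Differentiating $f_0(x(\cdot-\rho))$ at $\rho=0$ gives

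$$\langle g_0(x),x'\rangle=\gamma\omega S,\qquad S=\int\sin(\omega t)\,x(t)^2dt.$$

As $\langle x,x'\rangle=0$ and $\|x'\|\le\pi$, we obtain

$$\|g_0(x)+\lambda g_1(x)\|\ge2\gamma|S|/n. \tag{23}$$

Write $x=\alpha K_\tau+v$, where $\alpha=x(\tau)\in[0.74,1]$, $\langle v,K_\tau\rangle=0$ and $\|v\|^2\le1-\alpha^2$. The position of $\tau$ gives $\sigma=\sin(\omega\tau)\ge0.95$. By (19), the function $(\sin(\omega t)-\sigma)K_\tau(t)$ is bounded in absolute value by $\omega/2$, so its $L^2$ norm is at most $\pi/\sqrt n$. Expanding $S$, we find

$$S\ge\alpha^2\sigma-(1-\alpha^2)-\frac{3\pi}{\sqrt n}\ge1.95\,(0.74)^2-1-0.01>0.05.$$

Substitution in (23) completes the proof. $\square$

**Theorem 3** Let $0<\varepsilon\le10^{-10}$, and let $n$ be the largest odd integer not exceeding $1/(2500\varepsilon)$. Consider problem (20), with $x^1$ as above. Suppose that $x^1,\dots,x^{N+1}\in X$ satisfy

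$$g_0(x^k)^T(x^{k+1}-x^k)\le0,\qquad k=1,\dots,N, \tag{24}$$

and that $x^{N+1}$ is an $\varepsilon$-KKT point. Then

$$N\ge10^{-15}\varepsilon^{-2}.$$

In particular, this holds for every feasible directions method, deterministic or randomized.

**Proof** Put $q^k=x^{k+1}-x^k$. By (21) and (24),

$$f_0(x^k+tq^k)\le f_0(x^k)-\tfrac12t^2\|q^k\|^2,\qquad 0\le t\le1.$$

So the whole polygon through the iterates lies in $\{x\in X\mid f_0(x)\le f_0(x^1)\}$, and each of its points has a peak. Taking $t=1$ and using (22), we also get $\sum_k\|q^k\|^2\le1$. By the Cauchy–Schwarz inequality, the polygon has length at most $\sqrt N$.

Divide it into at most $\sqrt N/0.03+1$ arcs of length at most $0.03$. By Lemma 4(2), $x^{N+1}$ has a peak $\tau$ with

$$|\tau-n/4|_n\le10\big(\sqrt N/0.03+1\big).$$

Since $\varepsilon\le1/(2500n)$, Lemma 4(3) requires $|\tau-n/4|_n>n/21$. Hence

$$\sqrt N>0.03\,(n/210-1)\ge n/8000.$$

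Finally, $n\ge1/(2600\varepsilon)$, which gives the result. $\square$

The exponent 2 is sharp. For any objective satisfying (21) and (22), the projected gradient step $q$ with step size $1/15$ satisfies (2) unless it is zero. It decreases $f_0$ by at least $7.5\|q\|^2$, and leads to a point with KKT residual at most $30\|q\|$ and exact complementarity. So $O(\varepsilon^{-2})$ steps suffice.

The loss is caused by condition (24). Following [14], let $x^k+q$ instead minimize over $X$ the second-order Taylor polynomial of $f_0$ plus $2\|q\|^3$. By (21), this step decreases $f_0$ by at least $\|q\|^3$. The optimality conditions of the subproblem give a KKT residual at most $9\|q\|^2$ at the new point, again with exact complementarity. These iterates are feasible and have decreasing values, and they reach an $\varepsilon$-KKT point of (20) in $O(\varepsilon^{-3/2})$ steps.

Theorem 3 applies to the straight-line methods in [1–4,7]. It also applies to any method which decreases, over $X$, a convex model with the same gradient as $f_0$ at the current point, however many derivatives the model uses. It does not apply to restoration steps [5] or arc searches [6].
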